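# The asymptotic inefficiency of Ordinary Cross Validation for wavelet thresholding

Claude

*Autonomous unpublished manuscript*

**keywords:** wavelets, soft-thresholding, leave-one-out, Cross Validation, lasso

## Abstract

Generalized Cross Validation for wavelet thresholding was derived as a cheap approximation of Ordinary, or leave-one-out, Cross Validation (OCV). Under sparsity conditions, the approximation gives an asymptotically optimal threshold. This paper asks whether OCV itself does so.

In general it does not. We consider soft-thresholding in a Haar or Daubechies basis, Gaussian white noise, and bounded, piecewise Hölder signals whose minimal total risk grows like a power of the sample size. We compare the error at the minimiser of the observed OCV function with the error at the best threshold. Up to an oscillation smaller than $10^{-5}$, their ratio is asymptotically $1+\theta\log 2/\ell$. Here $\ell$ is the length of the support of the wavelet, and $\theta$ is the share of the squared bias that comes from coefficients above the threshold.

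The value $\theta=1$ occurs, so with the Haar wavelet OCV can lose 69 per cent. A slight inflation of the selected threshold restores optimality.

## 1 Introduction

Soft-thresholding of wavelet coefficients [6] depends on one parameter, the threshold. Cross Validation chooses this parameter without using the noise level. Nason [15] adapted it to wavelets. Later procedures fill in deleted observations by imputation [16], and self-consistent imputation is also used for missing pixels [12].

Jansen, Malfait and Bultheel [11] start from such a leave-one-out scheme, following the treatment of splines in [4]. Each observation in turn is replaced by the value that thresholding reproduces, and this value serves as its prediction. The squared prediction errors add up to the Ordinary Cross Validation function. Two informal approximations then lead to Generalized Cross Validation (GCV). The optimality theory in [11], and its refinement in [10], concern GCV only.

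One would expect OCV to be at least as good. For families of linear estimators, under suitable conditions, both criteria are asymptotically optimal [13]. OCV is also exact leave-one-out validation of a lasso, which is risk consistent in fixed dimension [9]. For Gaussian designs of proportional dimension, leave-one-out validation of $\ell_1$-penalised fits agrees in the limit with its one-step approximation [1], and with GCV and the risk [18]. For fixed designs, modified fold schemes come with rate guarantees [3]. On the negative side, Hall and Penev [8] showed that Cross Validation can choose a poor resolution level in wavelet density estimation. We know of no earlier result on the efficiency of the leave-one-out threshold in the present setting.

We determine this efficiency for Gaussian noise and the signals of Assumption 1 below. If $\hat\delta$ minimises the observed OCV function over all positive thresholds and $R$ is the squared error, then

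$$\frac{R(\hat\delta)}{\inf_\delta R(\delta)}=1+\frac{\theta}{\Lambda}+o_P(1),\qquad \left|\frac{\Lambda\log 2}{\ell}-1\right|<10^{-5}. \tag{1}$$

The cause is the localisation of wavelets. Deleting observation $i$ removes a fraction $W_{ki}^2$ of the noise variance of coefficient $k$, where $W$ is the transform matrix. The chance that this noise passes a high threshold $\delta$ then drops by a factor of roughly $\exp(-\delta^2W_{ki}^2/2\sigma^2)$. So OCV hardly sees the noise that survives at the finest levels, which hold nearly all coefficients. It registers only a fraction $2\Lambda\sigma^2/\delta^2$ of the surviving noise, and selects too low a threshold.

Section 2 states the problem. Sections 3 and 4 study the error function and the wavelet matrix. Section 5 gives a uniform expansion of OCV, and Section 6 deduces (1). Section 7 makes the comparison with GCV, and Section 8 contains examples.

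## 2 Notations and problem

We observe $y=f+\varepsilon\in\mathbb R^N$, where $N=2^J$ and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$. All procedures below are scale equivariant, so we take $\sigma=1$.

Let $W$ be the periodised orthogonal wavelet transform, of full depth, for a fixed Daubechies filter $p_0,\dots,p_\ell$ [5]. The scaling function $\varphi$ and the wavelet $\psi$ are supported on $[0,\ell]$, and $\ell=1$ is the Haar case. Put $v=Wf$, $\omega=W\varepsilon$ and $w=v+\omega$. For $\delta>0$ let

$$s(x)=\operatorname{sgn}(x)(|x|-\delta)_+,\qquad \chi_\delta(x)=x-s(x),\qquad y_\delta=W^Ts(w).$$

We omit the usual factors $1/N$ and write

$$R(\delta)=\|y_\delta-f\|^2,\qquad \bar R(\delta)=\mathrm ER(\delta),\qquad R_*=\inf_\delta \bar R(\delta).$$

Whenever a position $i$ is fixed, we abbreviate $a_k=W_{ki}$. Replace $y_i$ by $y_i-r$ and apply the threshold procedure. At position $i$, input minus output equals

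$$G_i(r)=\sum_k a_k\chi_\delta(w_k-a_kr)=y_i-r-\sum_k a_ks(w_k-a_kr). \tag{2}$$

This function is continuous, non-increasing and changes sign, so its zeros form a compact interval. Let $r_i$ be the midpoint. Then $y_i-r_i$ is the self-reproducing value of [11, Section 5], and it does not depend on $y_i$. We have

$$OCV(\delta)=\sum_i r_i^2,\qquad\text{and we put}\qquad Q(\delta)=OCV(\delta)-\|\varepsilon\|^2. \tag{3}$$

To see the link with the lasso, consider $\frac12\|y-re_i-W^Tu\|^2+\delta\|u\|_1$. Minimising over $u$ leaves a convex function of $r$ with derivative $-G_i$. Minimising over $r$ leaves the lasso without observation $i$.

By $\hat\delta$ we denote a minimiser of $OCV$ over $\delta>0$. To avoid questions of existence, any point at which a criterion is within $1$ of its infimum counts as a minimiser.

**Assumption 1** *There are constants $\alpha>0$ and $C$ such that, for all large $N$:*

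*(a) $|f_i|\le C$ for all $i$;*

*(b) $|f_{i+1}-f_i|\le CN^{-\alpha}$, except for at most $C$ indices modulo $N$, called jumps;*

*(c) $N^{\alpha}\le R_*\le N^{1-\alpha}$.*

Samples of a piecewise Hölder function satisfy (a), (b) and the upper bound in (c) for small $\alpha$. The lower bound excludes extremely sparse cases, such as a step function in the Haar basis.

Throughout, $N$ is large, $L=\log N$, and $Z$ is a standard normal variable with density $\gamma$. Positive constants $c,C$ depend only on the wavelet and on Assumption 1. We write $X\prec Y$, or $X=O_\prec(Y)$, if for some $C$, with probability tending to one, $|X|\le L^CY$ simultaneously for all thresholds and indices under consideration.

## 3 The error function

### 3.1 Bias and noise

The derivative of $\mathrm E(s(x+Z)-x)^2$ with respect to $x$ is $2x\,\mathrm P(|x+Z|\le\delta)$ [6]. Hence $\bar R=B+V$, with

$$B(\delta)=\sum_k\beta(\delta,v_k),\qquad \beta(\delta,v)=\int_0^{|v|}2x\,\mathrm P(|x+Z|\le\delta)\,\mathrm dx, \tag{4}$$

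and $V=N\rho$, where

$$\rho(\delta)=\mathrm Es(Z)^2=2\gamma(\delta)\int_0^\infty x^2e^{-\delta x-x^2/2}\,\mathrm dx\sim\frac{4\gamma(\delta)}{\delta^3}\quad(\delta\to\infty). \tag{5}$$

We call $B$ the bias term and $V$ the noise term. The function $B$ increases from $0$, while $V(\delta)e^{\delta^2/2}$ decreases. Define

$$\theta(\delta)=\frac{\delta B'(\delta)}{2B(\delta)},\qquad n(t)=\#\{k:|v_k|>t\}.$$

The next lemma shows that $\theta$ is essentially the share of $B$ due to coefficients above the threshold.

**Lemma 1** *As $\delta\to\infty$, uniformly in $v\neq0$, we have $B\sim\sum_k\min(v_k^2,\delta^2)$, $|B''|\le CB/\delta$, and*

$$\frac{\delta^2n(\delta+\sqrt\delta)}{B}-o(1)\le\theta\le\frac{\delta^2n(\delta-\sqrt\delta)}{B}+o(1).$$

*In particular $0\le\theta\le1+o(1)$.*

**Proof:** The probability in (4) tends to one uniformly for $x\le\delta-\sqrt\delta$, and the integral beyond $\delta+\sqrt\delta$ tends to zero. So $\beta\sim\min(v^2,\delta^2)$. Next,

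$$\partial_\delta\beta=\int_0^{|v|}2x\,[\gamma(\delta-x)+\gamma(\delta+x)]\,\mathrm dx.$$

For $|v|\le\delta-\sqrt\delta$, both $\partial_\delta\beta$ and $\partial_\delta^2\beta$ are $O(v^2e^{-\delta/3})$. For every $v$ we have $|\partial^2_\delta\beta|\le C\delta$ and $0\le\partial_\delta\beta\le2\mathrm E|\delta+Z|\sim2\delta$. For $|v|>\delta+\sqrt\delta$ we have $\partial_\delta\beta\sim2\delta$. Summing over $k$ gives the claims. $\square$

Let $d$ be the unique threshold with $B(d)=V(d)$. By monotonicity, $\bar R\ge B(d)$ everywhere. With (5) and Assumption 1(c), this gives

$$B(d)\le R_*\le2B(d),\qquad \alpha L\le d^2\le2L. \tag{6}$$

Let $D(\delta)=\#\{k:|w_k|>\delta\}$. The probability $\mathrm P(|v+Z|>\delta)$ and its $\delta$-derivative are even in $v$, and are uniformly bounded together with their second $v$-derivatives. Also $\sum_k\min(v_k^2,1)\le CB(d)$. Therefore, for all $\delta>0$,

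$$\mathrm ED\le N\,\mathrm P(|Z|>\delta)+CR_*\le CL\bar R,\qquad \left|\frac{\mathrm d}{\mathrm d\delta}\mathrm ED\right|\le2N\gamma(\delta)+CR_*. \tag{7}$$

### 3.2 Random fluctuations

We use the following consequence of Bernstein's inequality [2]. Suppose at most $N$ variables $X_i$ are bounded by $A$ and can be split into $O(m)$ groups of independent variables. Then, outside an event of probability $e^{-cL^2}$,

$$\Big|\sum_i(X_i-\mathrm EX_i)\Big|\le CL^2\Big[\Big(m\sum_i\mathrm EX_i^2\Big)^{1/2}+mA\Big]. \tag{8}$$

Standard normal factors may first be truncated at $L$. This changes expectations by less than any power of $1/N$.

A union bound makes (8) simultaneous on a grid of mesh $N^{-10}$ in $0\le\delta\le N$. Each sum to which we apply this is either Lipschitz in $\delta$ with constant $O(N^5)$, or a count that can be bracketed by counts at grid points. For $\delta>N$ all coefficients are removed, with probability tending to one. So the resulting bounds are uniform in $\delta$.

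**Lemma 2** *Let $\mathcal K$ be a deterministic set of rows, and $D_{\mathcal K}=\#\{k\in\mathcal K:|w_k|>\delta\}$. Uniformly in $\delta>0$, each of*

$$\sum_{k\in\mathcal K}(s(w_k)-v_k)^2,\qquad D_{\mathcal K},\qquad\sum_{k\in\mathcal K}\omega_k(s(w_k)-v_k)$$

*differs from its expectation by $O_\prec(\bar R^{1/2})$. The last two have the same expectation.*

**Proof:** The square root of the first sum is a 1-Lipschitz function of $\omega$, so Gaussian concentration [2] applies. For the second, use (7) and (8). A truncated term of the third is bounded by $L(L+\min(|v_k|,\delta))\prec\bar R^{1/2}$, and the second moments add up to at most $L^2\bar R$. So (8) applies again. The last statement is Stein's identity [17], [11, Lemma 1]. $\square$

In particular, uniformly in $\delta>0$,

$$R=\bar R+O_\prec(\bar R^{1/2}),\qquad \|y-y_\delta\|^2=\|\varepsilon\|^2+\bar R-2D+O_\prec(\bar R^{1/2}). \tag{9}$$

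## 4 The wavelet matrix

### 4.1 Rows and columns

We number the levels from $j=1$ (finest) to $J$. The $N/2^j$ wavelet rows of level $j$ are the shifts, by multiples of $2^j$, of the periodised sequence $2^{-j/2}\psi_j(n/2^j)$, where

$$\psi_j(x)=\int\psi\big(2^{-j}(\lfloor2^jx\rfloor+u)\big)\varphi(u)\,\mathrm du.$$

These rows sum to zero. The one remaining row is constant, and we count it in level $J$. The step function $\psi_j$ vanishes outside $[0,\ell]$. In the Haar case it equals $\psi$. Otherwise $\psi$ is Hölder continuous [5]. In both cases

$$\|\psi_j-\psi\|_\infty\le C2^{-cj}. \tag{10}$$

Each column of $W$ has at most $C$ non-zero entries per level. For $k$ in level $j$, using Assumption 1(a),

$$|a_k|\le C2^{-j/2},\qquad |v_k|\le C2^{j/2},\qquad |a_kv_k|\le C. \tag{11}$$

**Lemma 3** *There is a constant $\lambda\in(0,1)$ such that, for every $t\in[N^{-1/4},1]$, every column has an entry with $\lambda t\le|a_k|<t$.*

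**Proof:** Let $x$ be the projection of $e_i$ on the rows of level greater than $j$, where $j<J$. Then $e_i-x$ sums to zero and is supported within distance $\ell2^j$ of $i$. So $x$ has sum one and at most $C2^j$ non-zero entries, whence $\|x\|^2\ge c2^{-j}$. By (11), the levels beyond $j+j_1$ carry less than half of this amount if the constant $j_1$ is large. Thus some entry in levels $j+1,\dots,j+j_1$ has size at least $c2^{-j/2}$. Take the least $j\ge0$ for which the first bound in (11) is below $t$. $\square$

Taking $t=1$ and $t=\lambda$ gives two entries of size at least $\lambda^2$. Hence $1-a_k^2\ge\lambda^4$ for all $k$.

Let $M$ be the largest power of two not exceeding $N^{\alpha/4}$, and put $\tau=M^{-1/2}$. Note that $\bar R\ge M^4$. A row of level $j$ is *fine* if $2^j\le M$, and *coarse* otherwise. There are $N/M$ coarse rows, and in every column

$$\sum_{\rm coarse}|a_k|\le C\tau.$$

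If the supporting interval of a fine row contains no jump, then $|v_k|\le CM^{3/2}N^{-\alpha}\le\tau$. Only $O(L)$ fine rows contain a jump. A position $i$ is *regular* if no jump lies within distance $2\ell M$. All but $O(M)$ positions are regular.

### 4.2 Small values of the wavelet

**Lemma 4** *For $t>0$, the set $\{x\in[0,\ell]:|\psi(x)|\le t\}$ has measure at most $Ct^c$.*

**Proof:** The Haar case is clear. Otherwise put $\Phi(x)=(\varphi(x),\dots,\varphi(x+\ell-1))^T$ on $[0,1]$. Its components are continuous, and by a theorem of Meyer [14] they are linearly independent on $[0,1]$.

For $e=0,1$ we have $\Phi((x+e)/2)=T_e\Phi(x)$, with $T_e=(p_{2m+e-n})_{0\le m,n<\ell}$. Up to sign, $\det T_e$ is $p_0$ or $p_\ell$ times the resultant of the even and odd parts of the filter. These parts have no common zero, by orthogonality and because $p_0p_\ell\ne0$. So both matrices are invertible.

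By independence and compactness, there are $\eta>0$ and $n_0$ with the following property. For each unit vector $u$, we have $|u\cdot\Phi|\ge\eta$ on some dyadic interval of length $2^{-n_0}$. On a dyadic interval of length $2^{-mn_0}$, the function $u\cdot\Phi$ is a rescaled copy of some $u'\cdot\Phi$ with $\|u'\|\ge\mu^m$, for a constant $\mu\in(0,1)$. Applying the property in $m$ successive generations shows that $\{|u\cdot\Phi|<\eta\mu^m\}$ has measure at most $(1-2^{-n_0})^m$. This is a power bound.

Finally, on each interval $[n/2,(n+1)/2]\subset[0,\ell]$, the wavelet is a rescaled copy of some $u\cdot\Phi$. Here $u\ne0$, because $u$ contains the first or the last coefficient of the wavelet filter. $\square$

### 4.3 A sum over the levels

Define

$$g(x)=\sum_{j\in\mathbb Z}2^jx\,e^{-2^jx},\qquad\Lambda(\delta)=\int_0^\ell g\big(\delta^2\psi(x)^2\big)\,\mathrm dx. \tag{12}$$

Sums like $g$ are known to be almost constant for $x>0$ [7]. The function $g(2^t)$ has period one, and its Fourier coefficients are $\Gamma(1-2\pi\mathrm im/\log2)/\log2$. Since $|\Gamma(1+\mathrm iu)|^2=\pi u/\sinh\pi u$, the moduli of the gamma factors with $m\ne0$ add up to less than $10^{-5}$. By Lemma 4, $\psi\ne0$ almost everywhere on $[0,\ell]$. So

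$$\left|\frac{\Lambda(\delta)\log2}{\ell}-1\right|<10^{-5}\qquad\text{for all }\delta>0. \tag{13}$$

**Lemma 5** *Let $F(a)=a^2\sqrt{1-a^2}\,\exp\big(-\frac{\delta^2a^2}{2(1-a^2)}\big)$. If $\delta\to\infty$ with $\delta\le L^3$, then*

$$\frac{\delta^2}{2N}\sum_{k\ \rm fine}\sum_iF(W_{ki})=\Lambda(\delta)+o(1).$$

**Proof:** Level $j$ contributes $\int_0^\ell\frac12\delta^2F(2^{-j/2}\psi_j)\,\mathrm dx$. Put $m_j=\delta^22^{-j-1}$. The integrand is at most $m_j\psi_j^2\exp(-m_j\psi_j^2)$. Fix a large $T$. We distinguish three cases.

1. The levels with $m_j<1/T$ contribute $O(1/T)$ in total.

2. Let $m_j>T$. Where $|\psi_j|\ge m_j^{-1/4}$, the integrand is at most $Cm_j^{-1/2}$. By (10) and Lemma 4, the remaining set has measure at most $C(m_j^{-c}+2^{-cj})$. So such levels with $j>T$ contribute $O(T^{-c})$ in total. Each level $j\le T$ contributes $o(1)$, since $\psi_j$ takes finitely many values.

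3. The levels with $1/T\le m_j\le T$ are fine, their number is bounded, and their indices tend to infinity. By (10), each contributes $\int m_j\psi^2\exp(-m_j\psi^2)\,\mathrm dx+o(1)$.

The last integrals, summed over all $j\in\mathbb Z$, give $\Lambda(\delta)$. The tails of that series are $O(T^{-c})$ by the same estimates. Now let $T\to\infty$. $\square$

## 5 Ordinary Cross Validation

### 5.1 First bounds

Put $t_i=\varepsilon_i-r_i$. This is the prediction minus $f_i$, and it is independent of $\varepsilon_i$.

**Lemma 6** *For all $i$ and $\delta>0$,*

$$|r_i|\le C\big(1+\delta+\max_k|\omega_k|\big),\qquad \mathrm Er_i^2\ge1+ce^{-C\delta^2}.$$

**Proof:** By (11), there is a constant $c_1$ such that the entries with $|a_k|<c_1$ have absolute sum at most $1/4$. Let $S$ index the other entries. Their number is bounded, their absolute sum is at least $3/4$, and $|v_k|\le C$ on $S$. If $c_1|r|\ge\delta+\max_S|w_k|$, each term $a_k\chi_\delta(w_k-a_kr)$ with $k\in S$ equals $-\delta|a_k|\operatorname{sgn}r$. Then $G_i(r)\ne0$, which proves the first bound.

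With probability at least $ce^{-C\delta^2}$, we have $\delta\le\operatorname{sgn}(a_k)w_k\le\delta+1$ for all $k\in S$. Then $G_i(0)>0$, so $r_i>0$, and also $\sum_Sa_k\omega_k\le C(1+\delta)$. The rest of $\varepsilon_i=\sum_ka_k\omega_k$ is an independent normal variable, of variance at least $\lambda^2c_1^2$ by Lemma 3. So, with probability at least $ce^{-C\delta^2}$, both $r_i>0$ and $\varepsilon_i\le-1$, and hence $t_i\le-1$. Finally, $\mathrm Er_i^2=1+\mathrm Et_i^2$. $\square$

Let $\Omega$ be the event that $\sum_{k:\,W_{ki}\ne0}\omega_k^2\le C_0L$ for all $i$. These sums have $O(L)$ terms, so $\mathrm P(\Omega)\ge1-N^{-2}$ for a large constant $C_0$. On $\Omega$, all $|\omega_k|$ and $|\varepsilon_i|$ are at most $\sqrt{C_0L}$.

### 5.2 Small thresholds

**Lemma 7** *There is a constant $0<c_0<\sqrt\alpha/2$ such that, with probability tending to one, $Q(\delta)\ge N^{1-\alpha/2}$ for all $0<\delta\le c_0\sqrt L$.*

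**Proof:** We bound $r_i^2$ from below by a variable that depends only on nearby observations. Cover the range by cells $(\delta-1/N,\delta]$, with $\delta$ a positive multiple of $1/N$. Fix one cell and a regular $i$, and put $q=\chi_\delta/\delta$. For $\delta'$ in the cell,

$$q(x-1/N)\le\chi_{\delta'}(x)/\delta'\le q(x+1/N).$$

Let $\zeta=C\tau$ bound $\sum_{\rm coarse}|a_k|$, and define

$$H^\pm(r)=\sum_{\rm fine}|a_k|\,q\big(\operatorname{sgn}(a_k)w_k-|a_k|r\pm1/N\big)\pm\zeta.$$

On $\Omega$, the interval $U_i=\{|r|\le L:H^-(r)\le0\le H^+(r)\}$ contains $r_i(\delta')$ for every $\delta'$ in the cell.

We show that $U_i$ is short. Fix $|r|\le L$. The non-negative variable $H^+-H^--2\zeta$ has expectation $O(1/N)$, because $\int[q(x+1/N)-q(x-1/N)]\,\mathrm dx=4/N$. Hence

$$\mathrm P(r\in U_i)\le\mathrm P\big(0\le H^+(r)\le3\zeta\big)+C/(N\zeta).$$

For the first term we use a random sign argument of Littlewood–Offord type. Lemma 3 provides $m\ge cL$ entries with sizes in $[M^{-1/4},1/L]$, each at most one fifth of the preceding one. They are fine. The corresponding arguments of $q$ are independent normal variables with unit variance and bounded means. Each can therefore be generated so that, with a fixed probability $\nu>0$, it equals $\pm u_k$, with a fair sign and $u_k$ uniform on $[1,2]$.

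Condition on everything except these signs. We have $q(1)\le q(u_k)\le2q(1)$ and $q(1)\ge1/L$. So two different sign patterns give values of $H^+$ at least $M^{-1/4}/L>3\zeta$ apart. At most one pattern lands in $[0,3\zeta]$, and the first term is at most $(1-\nu/2)^m$. Integrating over $r$ gives $\mathrm E|U_i|\le N^{-c_2}$, with $c_2>0$ independent of $c_0$.

Let $Y_i=\min\{r^2:r\in U_i\}$, or $Y_i=0$ if $U_i$ is empty. On $\Omega$,

$$r_i(\delta')^2\ge Y_i\ge r_i(\delta)^2-2L|U_i|.$$

By Lemma 6,

$$\mathrm EY_i\ge1+cN^{-Cc_0^2}-2LN^{-c_2}-CL/N\ge1+N^{-\alpha/4}$$

if $c_0$ is small. Moreover $Y_i\le L^2$, and $Y_i$ depends only on the noise within distance $\ell M$ of $i$. So (8), with $O(M)$ groups, gives in all cells

$$OCV\ge\sum_{i\ \rm regular}Y_i\ge N+N^{1-\alpha/4}-O_\prec(\sqrt{NM}).$$

Since $\|\varepsilon\|^2=N+O_\prec(\sqrt N)$ and $\alpha\le1/2$, the lemma follows. $\square$

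### 5.3 Intermediate thresholds

In this subsection $c_0\sqrt L\le\delta\le L^3$. For a fixed $i$, only rows with $a_k\ne0$ are considered.

#### 5.3.1 The noise that OCV sees

Let $\xi_k=\omega_k-a_k\varepsilon_i$ be the noise in coefficient $k$ after deletion of $\varepsilon_i$. The function

$$K_i(t)=t-\sum_{\rm fine}a_ks(\xi_k+a_kt)$$

has slope at least $1/N$, because the constant row is coarse. Let $z_i$ be its unique zero, clipped to $[-L^4,L^4]$. Then $z_i$ is independent of $\varepsilon_i$, depends only on the noise within distance $\ell M$ of $i$, and is $CN$-Lipschitz in $\delta$.

**Lemma 8** *Uniformly in the present range, $\sum_i\mathrm Ez_i^2=(1+o(1))\,2\Lambda(\delta)V(\delta)/\delta^2$.*

**Proof:** Put $\kappa=\lambda^{-4}$. Let $\mathcal E_i$ be the event that one fine row has $|\xi_k|>\delta+1$, or that two fine rows have $|\xi_k|>\delta-\kappa$. The covariance matrix of $\xi$ is $I-aa^T$, so $\operatorname{Var}(\xi_k\pm\xi_l)\le2$ for $k\neq l$. Therefore

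$$\mathrm P(\mathcal E_i)\le CLe^{-(\delta+1)^2/2}+CL^2e^{-(\delta-\kappa)^2}\le CL^2e^{-\delta^2/2-\delta}.$$

Outside $\mathcal E_i$, at most one $|\xi_k|$ exceeds $\delta$. If none does, $z_i=0$. If row $k$ does, the number $a_ks(\xi_k)/(1-a_k^2)$ has size at most $\kappa$. It pushes no other row over the threshold, and substitution shows that it is the zero of $K_i$. So, outside $\mathcal E_i$,

$$z_i^2=\sum_{\rm fine}\frac{a_k^2\,s(\xi_k)^2}{(1-a_k^2)^2}.$$

The expectation of either side over $\mathcal E_i$ is at most $L^Ce^{-\delta^2/2-\delta}$. This is $o(\rho(\delta)/\delta^2)$, since $\delta\ge c_0\sqrt L$.

Finally, $\mathrm Es(\xi_k)^2=(1-a_k^2)\,\rho\big(\delta/\sqrt{1-a_k^2}\big)$. By (5), the $k$-th term has expectation $(1+o(1))\rho(\delta)F(a_k)$, uniformly. Sum over $k$ and $i$ and apply Lemma 5. $\square$

#### 5.3.2 Expansion of a residual

Define

$$b_i=\sum_{\rm coarse}a_k(s(w_k)-v_k)-\sum_{\rm fine}a_kv_k,$$

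$$h_i=\sum_{\rm coarse}a_k^2\,1\{|w_k|>\delta\},\qquad h_i'=\sum_{\rm coarse}a_k^2\,1\big\{\big||w_k|-\delta\big|\le L^4\tau\big\}.$$

Let $I_i$ be the indicator that $|\xi_k|>\delta-L^{-3}$ for some fine row. Put $\Delta_i=\tau I_i+\tau h_i+h_i'$.

**Lemma 9** *At regular positions,*

$$r_i^2=\varepsilon_i^2+b_i^2+2(h_i\varepsilon_i^2-\varepsilon_ib_i)+(z_i^2-2\varepsilon_iz_i)+O_\prec(\Delta_i). \tag{14}$$

*At the other positions, (14) holds with error $O_\prec(1)$.*

**Proof:** We work on $\Omega$. Lemma 6 gives $|r_i|,|t_i|\le C_1\delta$ for a constant $C_1$. By (11), every term in (14) is $O_\prec(1)$, which settles the last statement.

Let $i$ be regular. Then $b_i\prec\tau$ and $h_i\le C\tau^2$. Since $w_k-a_kr_i=v_k+\xi_k+a_kt_i$, the equation $G_i(r_i)=0$ reads

$$t_i=b_i+\sum_{\rm coarse}a_k[s(w_k-a_kr_i)-s(w_k)]+\sum_{\rm fine}a_ks(v_k+\xi_k+a_kt_i). \tag{15}$$

The coarse sum is $O(\tau^2\delta)$, and $|v_k|\le\tau$ in the fine sum. So $K_i(t_i)\prec\tau$.

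For $|t|\le2C_1\delta$, the definition of $\Omega$ gives $\sum_k(\xi_k+a_kt)^2\le C\delta^2$. So at most a constant number $n_1$ of the arguments $\xi_k+a_kt$ reach $\delta$ in absolute value. By Lemma 3, the column has $n_1+1$ entries of size at least $\lambda^{n_1+1}$. Hence $K_i$ has slope at least $\lambda^{2n_1+2}$ on this interval. It follows that $t_i-z_i\prec\tau$.

We claim that

$$t_i=b_i+z_i-h_i\varepsilon_i+O_\prec(\Delta_i).$$

If $I_i=1$, this follows from the bounds just obtained. If $I_i=0$, then $z_i=0$ and $t_i\prec\tau$, so the fine sum in (15) vanishes. In the coarse sum we have $|a_kr_i|\le L^4\tau$. That sum therefore equals

$$-h_ir_i+O(h_i'|r_i|)=-h_i\varepsilon_i+O_\prec(\tau h_i+h_i'),$$

and the claim holds again.

Now square $r_i=(1+h_i)\varepsilon_i-b_i-z_i+O_\prec(\Delta_i)$. The terms $h_i^2\varepsilon_i^2$ and $h_i\varepsilon_ib_i$ are $O_\prec(\tau h_i)$. The terms $h_i\varepsilon_iz_i$ and $b_iz_i$ are $O_\prec(\tau I_i)$. What remains is (14). $\square$

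#### 5.3.3 Summation

We sum (14) over $i$. Let $D_c$ be the number of coarse coefficients above the threshold. Recall that $\bar R\ge M^4$.

1. *The errors.* We have $\sum h_i=D_c\prec\bar R$. The sum $\sum h_i'$ counts coefficients within $L^4\tau$ of the threshold, and is $O_\prec(\tau\bar R)$ by (5), (7) and (8). Also $\mathrm EI_i\le CL\,\mathrm P(|Z|>\delta-L^{-3})\prec\rho$, so $\sum I_i\prec\bar R$ by (8). Including the $O(M)$ irregular positions, the total error is $O_\prec(\tau\bar R)$.

2. *The bias.* By orthogonality and Lemma 2,
$$\sum_ib_i^2=\sum_{\rm coarse}\beta(\delta,v_k)+\frac VM+\sum_{\rm fine}v_k^2+O_\prec(\bar R^{1/2}).$$
For fine rows without a jump, (4) gives $\beta(\delta,v_k)=v_k^2(1+O(N^{-c}))$. The other fine rows contribute $O(LM)$, both here and in $B$. So $\sum b_i^2=B+O_\prec(N^{-c}\bar R)$, and also $\sum_{\rm fine}v_k^2\le C\bar R$.

3. *The cross term.* By Lemma 2,
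$$\sum_i\varepsilon_ib_i=\sum_{\rm coarse}\omega_k(s(w_k)-v_k)-\sum_{\rm fine}\omega_kv_k=D_c+O_\prec(\bar R^{1/2}).$$
For every coarse $k$, (8) gives $\sum_iW_{ki}^2\varepsilon_i^2=1+O_\prec(\tau)$. So $\sum h_i\varepsilon_i^2=D_c+O_\prec(\tau\bar R)$. The two sums cancel up to $O_\prec(\tau\bar R)$.

4. *The noise.* The variable $z_i^2-2\varepsilon_iz_i$ has mean $\mathrm Ez_i^2$ and second moment $O_\prec(\mathrm Ez_i^2)$. By Lemma 8 and (8), with $O(M)$ groups, its sum is $\sum\mathrm Ez_i^2+O_\prec(\tau\bar R)$.

Together these give

$$Q=B+\sum_i\mathrm Ez_i^2+O_\prec(N^{-c}\bar R). \tag{16}$$

### 5.4 Large thresholds

Let $\delta\ge L^3$ and work on $\Omega$. For $|r|\le L^2$ we have $|s(w_k-a_kr)|\le|v_k|$, and this term vanishes unless $|v_k|>\delta/2$. By (2) and (11), $G_i(r)=-r+O(L)$ on that interval. Monotonicity gives $|r_i|\le CL$.

Since $G_i(0)=y_i-y_{\delta i}$, equation (2) now yields

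$$|r_i-(y_i-y_{\delta i})|\le CL\sum_ka_k^2\,1\{|v_k|>\delta/2\}.$$

Thus $OCV=\|y-y_\delta\|^2+O(L^2n(\delta/2))$. By Lemma 1, $D\le n(\delta/2)\le CB/L^6$. Moreover $V\le1$. So (9) gives $Q=(1+O(L^{-4}))B$.

Combining this with (16) and Lemma 8, we obtain:

**Proposition 1** *Under Assumption 1, with probability tending to one, uniformly in $\delta\ge c_0\sqrt L$,*

$$OCV(\delta)-\|\varepsilon\|^2=\big(1+O(L^{-4})\big)B(\delta)+\big(1+o(1)\big)\frac{2\Lambda(\delta)}{\delta^2}\,V(\delta). \tag{17}$$

*The bounds on both error terms are deterministic.*

The true risk is $B+V$. So OCV measures the bias term correctly, but gives the noise term a vanishing weight.

## 6 Asymptotic behaviour of the minimiser

### 6.1 Location of the minimum

We work on the event where (9), Lemma 7 and Proposition 1 hold. There $Q(d)\le2R_*$, so Lemma 7 implies $\hat\delta>c_0\sqrt L$. Write $\delta=d+x/d$ and

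$$\tilde Q(x)=\frac{d^2}2\left(\frac{Q(\delta)}{B(d)}-1\right).$$

The point $\hat x=d(\hat\delta-d)$ minimises $\tilde Q$ up to $o(1)$. It suffices to argue along subsequences on which $\theta(d)\to\theta_0\in[0,1]$ and $\Lambda(d)\to\Lambda_0>0$.

For bounded $x$, Lemma 1 and (5) give

$$\frac{B(\delta)}{B(d)}=1+\frac{2\theta_0x+o(1)}{d^2},\qquad\frac{V(\delta)}{B(d)}=e^{-x}+o(1). \tag{18}$$

Taking $x$ large and using (6), we find $R_*\sim B(d)$. Since $g(e^t)$ is uniformly continuous in $t$, we also have $\Lambda(\delta)\to\Lambda_0$. So (17) gives, uniformly on bounded sets,

$$\tilde Q(x)\to\theta_0x+\Lambda_0e^{-x}. \tag{19}$$

For $\delta\ge c_0\sqrt L$ we have $\theta\le3/2$, so $B(\delta)/\delta^3$ is non-increasing. For $x<0$ in this range, it follows that $B(\delta)\ge B(d)(1-3|x|/d^2)$. Also $V(\delta)\ge V(d)e^{(d^2-\delta^2)/2}\ge B(d)e^{|x|/2}$, and $\Lambda>1.4$. Therefore

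$$\tilde Q(x)\ge e^{|x|/2}-\tfrac32|x|-o(1)\qquad(x<0),$$

and $\hat x$ is bounded from below. We distinguish two cases.

1. $\theta_0>0$. Since $B$ increases, $\tilde Q(x)\ge\theta_0X-o(1)$ for all $x\ge X$, for each fixed $X$. So $\hat x$ is bounded, and (19) gives $\hat x\to\log(\Lambda_0/\theta_0)$.

2. $\theta_0=0$. The limit in (19) is positive and decreases to zero, so $\hat x\to\infty$. Hence $V(\hat\delta)=o(B(d))$. By (17), $B(d)\le B(\hat\delta)\le(1+o(1))(Q(d)+1)\sim B(d)$.

In both cases,

$$B(\hat\delta)/R_*\to1,\qquad V(\hat\delta)/R_*\to\theta_0/\Lambda_0. \tag{20}$$

### 6.2 Conclusion

By (9), $R/\bar R\to1$ uniformly in $\delta$. With (20), Lemma 1 and (13), this proves:

**Theorem 1** *Let $W$ be the transform of Section 2, with a wavelet supported on $[0,\ell]$. Suppose that the noise is Gaussian and white and that Assumption 1 holds. Let $\hat\delta$ minimise $OCV$ over all $\delta>0$, and let $d$ solve $B(d)=V(d)$. Then*

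$$\frac{R(\hat\delta)}{\inf_\delta R(\delta)}=1+\frac{\theta(d)}{\Lambda(d)}+o_P(1).$$

*Here $0\le\theta(d)\le1+o(1)$, and $1/\Lambda(d)$ differs from $(\log2)/\ell$ by less than $10^{-5}$.*

By (20), the whole excess is noise. It is therefore easy to remove, without knowing the noise level.

**Corollary 1** *Under the same conditions, let $\eta_N\to0$ with $\eta_N\log N\to\infty$. Then $R((1+\eta_N)\hat\delta)/\inf_\delta R(\delta)\to1$ in probability.*

**Proof:** The inflation multiplies $B$ by at most $(1+\eta_N)^3$. It multiplies $V$ by at most $\exp(-\eta_N\hat\delta^2)\le\exp(-c_0^2\eta_NL)$. Now use (20) and (9). $\square$

## 7 Comparison with Generalized Cross Validation

The optimality of

$$GCV(\delta)=\frac{\|y-y_\delta\|^2}{(1-D/N)^2}$$

is due to [11, 10], under different conditions. To compare the two criteria on the same signals, we verify it under Assumption 1, for the minimiser over $\delta\ge\delta_0$ with any fixed $\delta_0>0$.

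From (9) and $\|\varepsilon\|^2=N+O_\prec(\sqrt N)$ we get

$$(1-D/N)^2\big(GCV-\|\varepsilon\|^2\big)=\bar R-D^2/N+O_\prec(\bar R^{1/2}).$$

By (7) and Lemma 2, $D/\sqrt N\le(\mu(\delta)+o(1))\bar R^{1/2}$, where $\mu(\delta)=\mathrm P(|Z|>\delta)/\sqrt{\rho(\delta)}$. This number is the correlation between $Z$ and $s(Z)$. It is bounded away from one for $\delta\ge\delta_0$, and it tends to zero as $\delta\to\infty$.

So $GCV-\|\varepsilon\|^2$ is at least a fixed positive multiple of $\bar R$ for $\delta\ge\delta_0$, and it equals $(1+o(1))\bar R$ for $\delta\ge d/2$. Since $V(d/2)/R_*\to\infty$, the minimiser exceeds $d/2$, and its error ratio tends to one in probability.

Theorem 1 is unchanged if OCV is restricted to the same range. Whenever $\theta(d)$ stays away from zero, GCV is thus strictly better than the criterion from which it was derived.

## 8 Examples

**The worst case.** Let $v_k=N^{1/8}$ in level $\lfloor J/2\rfloor$, and $v_k=0$ elsewhere. Then $|f_i|\le CN^{-1/8}$ and $R_*$ is of order $\sqrt N\log N$, so Assumption 1 holds. Lemma 1 gives $\theta(d)\to1$. The largest ratio allowed by Theorem 1 is therefore attained for every wavelet:

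| filter length $\ell+1$ | 2 (Haar) | 4 | 6 | 8 |
|---|---|---|---|---|
| asymptotic error ratio | 1.693 | 1.231 | 1.139 | 1.099 |

**A straight line.** Take $f_i=i/N$ and the Haar basis. The wavelet coefficients of level $j$ have $v_k^2=8^j/(16N^2)$, and $R_*=N^{1/3+o(1)}$. Consider the finest level whose coefficients exceed $d-\sqrt d$. Say it has $m$ coefficients, each with square $ud^2$, so that $1-o(1)\le u\le8$.

Summing over the levels gives $B(d)\sim md^2(2+u/3)$. Also $n(d-\sqrt d)=2m$. The count $n(d+\sqrt d)$ equals $2m$ as well, except that it may be $m$ when $u=1+o(1)$. By Lemma 1,

$$3/7-o(1)\le\theta(d)\le6/7+o(1).$$

With probability tending to one, the error ratio of OCV lies between $1.29$ and $1.60$.

**A tall spike.** Without Assumption 1(a) the ratio can be arbitrarily large. Take the Haar basis with fixed $N\ge4$, and $f=Ae_1$ with $A\to\infty$. Columns 1 and 2 of $W$ agree except for one entry $\pm1/\sqrt2$. Their common non-zero entries have size at least $N^{-1/2}$ and absolute sum at least one.

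If $\delta$ and all $|\omega_k|$ are at most $A/(10\sqrt N)$, then $G_i(0.8A)\ge\delta(1-1/\sqrt2)>0$ for $i=1,2$. Hence $OCV\ge1.28A^2$. But $OCV=\|y\|^2\sim A^2$ for very large $\delta$. So $\hat\delta>A/(10\sqrt N)$ and $R(\hat\delta)\to\infty$, whereas $\inf R\le\|\varepsilon\|^2$.

## 9 Discussion

Deleting one observation out of $N$ looks like a negligible change. For a localised basis and a high threshold, it hides almost all of the noise that passes the threshold. The resulting loss depends on the wavelet essentially only through the length of its support.

The theorem is asymptotic, and we give no rate. The length $\ell$ enters as the measure of $\{\psi\ne0\}$. Long Daubechies wavelets are very small on much of their support, so for them the limit in Lemma 5 is probably approached slowly. The table should not be read as a prediction for moderate $N$.

The proof uses Gaussian tails, a polynomially growing risk, and a bounded number of jumps. It does not cover images with edges, where many significant coefficients lie at the levels that OCV sees only in part. The efficiency of OCV in that case remains open.
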